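# A Short Proof of the Reduction of Minimum d-Separation to Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Acid and de Campos proved that the minimum d-separating sets for two sets of nodes in a directed acyclic graph (dag) can be found by ordinary separation in a single undirected graph, the moral graph of their ancestors. Their proof depends on the moralization criterion of Lauritzen, Dawid, Larsen and Leimer, which contains most of the difficulty. We prove the theorem directly from the definitions. The argument has two steps: first, we choose one child for each ancestor, which divides the ancestors into three classes, and second, we take a shortest chain between two of these classes. Extended along the chosen arcs, this chain is active and has no repeated nodes, so it needs no repair. The same proof covers separators with prescribed nodes, and it gives the moralization criterion as a special case.

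## 1 INTRODUCTION

The independence statements represented by a belief network are read from its dag by means of d-separation. Testing such a statement against data becomes more expensive as the conditioning set grows, and this leads to the following problem: *for two disjoint sets of nodes $X$ and $Y$ in a dag $G$, find a d-separating set with as few nodes as possible.* The problem is awkward because enlarging a set may block some chains and activate others. Theorem 1 of (Acid-Campos 1996) removes this obstacle: the problem is equivalent to finding a minimum separating set in the moral graph of the ancestors of $X\cup Y$, which can be done by maximum flow. Our purpose is to give a simpler proof of that theorem.

Let us first describe the existing arguments. The original proof uses three propositions together with the moralization criterion of (Lauritzen et al. 1990). Later treatments (Tian et al. 1998, van der Zander et al. 2019) also use the criterion, and a particularly short version of the reasoning appears in Lemmas 5 and 6 of (van der Zander et al. 2026). Once the criterion is granted, only a few lines are needed. With the proof of the criterion included, the shortest argument known to us has three ingredients, apart from the routine translation between chains of the dag and chains of the moral graph:

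1. *Restriction.* A d-separating set remains so when its nodes that are not ancestors of $X\cup Y$ are discarded.
2. *Repair.* A chain coming from the moral graph may be blocked at some head to head nodes. These are removed one at a time by diverting the chain along a directed path to $X$ or to $Y$, and one checks that each diversion keeps the required properties and makes progress. See, for example, Lemma 1 in the supplement to (Peña 2016).
3. *Removal of repetitions.* A diversion may meet the rest of the chain. One must either handle these intersections or prove that repeated nodes can be eliminated from an active chain, as in Lemma 1 of (Geiger et al. 1990).

We replace all three by one construction. The directed paths are fixed in advance, before any chain is chosen, in such a way that two paths which meet have the same end. A single choice of a shortest chain then finishes the argument. There is no induction on head to head nodes, no analysis of intersections, and no appeal to any earlier result.

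Several of the elements we use are known. Proposition 1 below is the usual easy half of the moralization criterion, with its usual proof. Deleting the arcs that leave the conditioning set is the device behind the pruning test of (Darwiche 2009). Attaching directed paths to both ends of a portion of a chain is familiar from the study of inducing paths (Spirtes et al. 1993, Richardson-Spirtes 2002). Partitions that certify d-separation appear in Lemma 19 of (Henson et al. 2014) and Proposition 6 of (De Lara et al. 2021); ours has a different role, since it serves to produce an active chain. Our contribution is the proof of Proposition 2, which we have not found in the literature. We claim no novelty for the statements.

Section 2 fixes the notation. Section 3 contains the complete proof and an example. Section 4 deals with prescribed nodes and with costs, and Section 5 closes with some remarks.

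## 2 PRELIMINARIES

Let $G$ be a finite dag. The node $u$ is the *tail* of the arc $u\to v$. A *chain* is a sequence of distinct nodes in which consecutive nodes are adjacent, and a *path* is a chain that follows the direction of its arcs. An inner node of a chain is *head to head* if both of its arcs in the chain point to it.

For a set of nodes $S$, we write $\mathrm{An}(S)$ for the set of nodes having a path to $S$, including the nodes of $S$, and $G_S$ for the subgraph induced by $S$. The *moral graph* $H^m$ of a dag $H$ is the undirected graph on the same nodes in which two nodes are joined when they are adjacent in $H$ or have a common child in $H$.

We fix disjoint sets of nodes $X$ and $Y$. The letter $Z$ always denotes a set disjoint from $X\cup Y$. The two criteria to be compared are the following:

- *Separation*: in an undirected graph, a set $Z$ of its nodes separates $X$ from $Y$ if every chain from $X$ to $Y$ meets $Z$.

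- *d-separation*: a chain from $X$ to $Y$ in $G$ is *active* given $Z$ if
  - (a) none of its arcs has its tail in $Z$, and
  - (b) all its head to head nodes belong to $\mathrm{An}(Z)$.

  The set $Z$ d-separates $X$ from $Y$ if there is no such chain.

Condition (a) is the customary requirement that the nodes which are not head to head lie outside $Z$. Indeed, the ends of the chain are outside $Z$, and an inner node fails to be head to head exactly when it is the tail of an arc of the chain.

A member of a family of sets is *minimal* if it properly contains no other member, and *minimum* if it has least cardinality. Finally, we put

$$A=\mathrm{An}(X\cup Y),\qquad M=(G_A)^m .$$

## 3 PROVING THE REDUCTION

We shall show that every separating set in $M$ is d-separating in $G$, and that every d-separating set in $G$ contains a separating set in $M$. The first fact is the easier one.

**Proposition 1** *If $Z\subseteq A$ separates $X$ from $Y$ in $M$, then $Z$ d-separates $X$ from $Y$ in $G$.*

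**Proof:** Suppose that $C$ is an active chain from $X$ to $Y$. Its ends belong to $A$, and so do its head to head nodes, since $\mathrm{An}(Z)\subseteq A$. From any other node of $C$, following the arrows along $C$ leads to one of these. Hence $C$ lies in $A$.

No two head to head nodes are consecutive, and the two neighbors of such a node in $C$ are joined in $M$. Omitting the head to head nodes therefore leaves a chain from $X$ to $Y$ in $M$. By (a) it avoids $Z$, a contradiction. □

The next proposition is the substance of the theorem. Observe that $Z$ is not required to be contained in $A$.

**Proposition 2** *If $Z$ d-separates $X$ from $Y$ in $G$, then $Z\cap A$ separates $X$ from $Y$ in $M$.*

**Proof:** Suppose that some chain from $X$ to $Y$ in $M$ avoids $Z$. Let $K$ be the graph obtained from $G_A$ by deleting the arcs with tail in $Z$. Two nodes outside $Z$ that are joined in $M$ are adjacent in $K$ or have a common child in $K$. So $K$ contains a chain from $X$ to $Y$.

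Every node of $A$ outside $X\cup Y\cup Z$ has a child in $A$; choose one, once and for all. Starting at $w\in A$, follow the chosen children until a node of $X\cup Y\cup Z$ is reached, as must happen in a finite dag. This gives a path $P_w$ in $K$, possibly a single node. Call its last node $r(w)$, and note that $r$ is constant on $P_w$.

Let $Q$ be a shortest chain in $K$ whose ends $u$ and $v$ satisfy $r(u)\in X$ and $r(v)\in Y$. Such chains exist, because $r$ fixes the nodes of $X\cup Y$. Every inner node $w$ of $Q$ has $r(w)\in Z$, since otherwise $w$ could replace one of the ends. Now consider

$$C:\qquad \underbrace{r(u)\leftarrow\cdots\leftarrow u}_{P_u}\ \overset{Q}{-\cdots-}\ \underbrace{v\to\cdots\to r(v)}_{P_v}.$$

On $P_u$, on the inner nodes of $Q$, and on $P_v$, the map $r$ takes its values in $X$, $Z$ and $Y$, respectively. These three parts are thus disjoint, and $C$ is a chain from $X$ to $Y$. It satisfies (a) because it lies in $K$. Each node of $P_u$ or $P_v$ is an end of $C$ or the tail of an arc of $C$, so any head to head node $w$ is an inner node of $Q$. Then $r(w)\in Z$, which gives (b). Therefore $C$ is active, a contradiction. □

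We can now state the theorem of (Acid-Campos 1996), for minimal as well as minimum sets.

**Theorem 1** *The sets that d-separate $X$ from $Y$ in $G$ and the sets that separate $X$ from $Y$ in $(G_{\mathrm{An}(X\cup Y)})^m$ have the same minimal members, and hence the same minimum members. In particular, if either family is empty, so is the other.*

**Proof:** Call the two families $\mathcal D$ and $\mathcal S$. By Proposition 1, $\mathcal S\subseteq\mathcal D$. By Proposition 2, every member of $\mathcal D$ contains a member of $\mathcal S$. So a minimal member of $\mathcal D$ belongs to $\mathcal S$, and is minimal there. Conversely, a minimal member of $\mathcal S$ cannot properly contain a member of $\mathcal D$, for it would then properly contain a member of $\mathcal S$. □

Some authors allow a chain to repeat nodes, applying (a) and (b) to each occurrence. The theorem holds under this convention too. The proof of Proposition 1 still yields a connection in $M$ that avoids $Z$, and the chain built in Proposition 2 is admissible under both conventions.

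An example may help to see the construction at work. Consider the dag with arcs

$$a\to x,\quad a\to c,\quad b\to c,\quad c\to x,\quad b\to d,\quad e\to d,\quad d\to z,\quad z\to y,\quad e\to y,$$

and let $X=\{x\}$, $Y=\{y\}$, $Z=\{z\}$. All the nodes belong to $A$. The chain $x-a-b-e-y$ of $M$ avoids $Z$, but the corresponding chain $x\leftarrow a\to c\leftarrow b\to d\leftarrow e\to y$ of $G$ is blocked at $c$.

Choose the arcs $a\to x$, $b\to c$, $c\to x$, $d\to z$ and $e\to y$. The classes determined by $r$ are $\{a,b,c,x\}$, $\{d,z\}$ and $\{e,y\}$. The shortest chain in $K$ from the first class to the last is $b\to d\leftarrow e$, and it extends to the active chain

$$x\leftarrow c\leftarrow b\to d\leftarrow e\to y .$$

Thus $\{z\}$ is not d-separating. The only minimum separating set in $M$ is $\{b\}$, which is therefore the only minimum d-separating set.

## 4 THE EXTENSIONS

### 4.1 PRESCRIBED NODES

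A second problem solved in (Acid-Campos 1996) asks for a smallest set that d-separates $X$ from $Y$ when added to a given set $W$, disjoint from $X\cup Y$. Put $A_W=\mathrm{An}(X\cup Y\cup W)$ and $M_W=(G_{A_W})^m$. No new argument is needed for this case.

**Corollary 1** *For sets $Z\supseteq W$, Propositions 1 and 2 hold with $A_W$ and $M_W$ in place of $A$ and $M$. Consequently, among the sets $S$ disjoint from $X\cup Y\cup W$, the minimal (minimum) ones for which $W\cup S$ d-separates $X$ from $Y$ are exactly the minimal (minimum) sets separating $X$ from $Y$ in $M_W$ with the nodes of $W$ deleted.*

**Proof:** The two proofs use only that $A$ contains $X\cup Y$, that it contains the ancestors of its nodes, and that each of its nodes outside $X\cup Y\cup Z$ has a child in it. The set $A_W$ has these properties when $W\subseteq Z$.

For $S\subseteq A_W$, the set $W\cup S$ separates in $M_W$ if and only if $S$ separates after $W$ is deleted. For arbitrary $S$, we have $(W\cup S)\cap A_W=W\cup(S\cap A_W)$. The proof of Theorem 1 now applies to the two families of sets $S$. □

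Taking $W=Z$ in the first assertion, we find that $Z$ d-separates $X$ from $Y$ if and only if it separates them in $(G_{\mathrm{An}(X\cup Y\cup Z)})^m$. This is the criterion of (Lauritzen et al. 1990), obtained here as a consequence.

### 4.2 OTHER MEASURES OF SIZE

Suppose that the cost of a set increases strictly under proper inclusion. An example is the size of the joint state space, when every variable has at least two values. In any family, a set of least cost is then minimal. Since the two families in Theorem 1 have the same minimal members, they also have the same members of least cost. The same holds for the families in Corollary 1.

## 5 CONCLUDING REMARKS

We have proved the reduction of minimum d-separation to separation from the definitions alone. The simplification comes from choosing one child for each ancestor before choosing a chain. The resulting map $r$ does two jobs: it shows that the head to head nodes of the final chain have descendants in $Z$, or belong to $Z$, and it keeps the three parts of that chain disjoint. Since this works for every $Z$, the fact that minimal d-separating sets consist of ancestors of $X\cup Y$ requires no separate lemma. It would be interesting to see whether the same device shortens the corresponding proofs for graphs that also contain undirected edges.

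### References

S. Acid, L.M. de Campos (1996). An algorithm for finding minimum d-separating sets in belief networks. *Proceedings of the Twelfth Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.3549.

A. Darwiche (2009). *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press.

M. De Lara, J.-P. Chancelier, B. Heymann (2021). Topological conditional separation. arXiv:2108.03096.

D. Geiger, T. Verma, J. Pearl (1990). d-Separation: from theorems to algorithms. *Uncertainty in Artificial Intelligence 5*. arXiv:1304.1505.

J. Henson, R. Lal, M.F. Pusey (2014). Theory-independent limits on correlations from generalised Bayesian networks. arXiv:1405.2572.

S.L. Lauritzen, A.P. Dawid, B.N. Larsen, H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks* 20, 491–505.

J.M. Peña (2016). Alternative Markov and causal properties for acyclic directed mixed graphs. *Proceedings of the Thirty-Second Conference on Uncertainty in Artificial Intelligence*, with supplementary material.

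T. Richardson, P. Spirtes (2002). Ancestral graph Markov models. *Annals of Statistics* 30, 962–1030.

P. Spirtes, C. Glymour, R. Scheines (1993). *Causation, Prediction, and Search*. Springer.

J. Tian, A. Paz, J. Pearl (1998). Finding minimal d-separators. Technical Report R-254, University of California, Los Angeles.

B. van der Zander, M. Liśkiewicz, J. Textor (2019). Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 270, 1–40.

B. van der Zander, E. Mohammadi, M. Liśkiewicz (2026). Minimal front-door adjustment sets: fast algorithms for a generalized complete criterion. arXiv:2612.29405.
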